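# A Short Proof of the Iusem–Lara Existence Theorem for Noncoercive Mixed Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of a theorem of Iusem and Lara on the nonemptiness and compactness of the solution set of a mixed variational inequality on a closed and convex subset of $\mathbb{R}^n$. The hypotheses are unchanged: the operator is continuous, copositive and positively homogeneous of degree one, the function is lower semicontinuous, the problem is solvable on compact convex subsets, and an asymptotic positivity condition holds. The proof uses the finite intersection property and one passage to the limit. The same argument gives their two sufficient conditions for affine operators, provided that solvability on compact convex subsets is assumed. An example shows that this proviso cannot be removed.

**Keywords** Mixed variational inequalities · Asymptotic functions · Finite intersection property · Equilibrium problems

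**Mathematics Subject Classification** 49J40 · 90C26 · 90C33

## 1 Introduction

A mixed variational inequality is defined by an operator $T$, a function $h$ and a feasible set $K$. It reduces to the minimization of $h$ when $T=0$, and to a classical variational inequality when $h=0$. If $K$ is unbounded and the data are not coercive, existence of solutions is commonly studied through asymptotic cones and functions (see [1,2]).

Iusem and Lara [3, Theorem 3.1] obtained a result of this kind which requires neither monotonicity of $T$ nor convexity of $h$. It is restated as Theorem 3.1 below. They solve the problem on an increasing sequence of balls, show that the resulting solutions are bounded, and check that a cluster point solves the original problem. Two further arguments show that the solution set is bounded and closed. A later and more general result for equilibrium problems [4] is also proved by truncation.

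In this paper, we prove the theorem, under the same hypotheses, without approximating the solution. Each test point $y\in K$ contributes one inequality, which defines a closed set. The solvability assumption of [3] implies that finitely many of these sets always meet, and the asymptotic assumption implies that one of them is bounded. Nonemptiness and compactness of the solution set then follow together.

The two ingredients are known. Intersecting closed sets, one of which is compact, is the device of Fan [5] and of Brézis, Nirenberg and Stampacchia [6] (see also [7,8]). The asymptotic estimate is the one used in [3]. Our contribution is to combine them, so that the remaining steps of the earlier proof become unnecessary.

Section 2 contains the definitions and two elementary facts. In Sect. 3, we prove the theorem, treat affine operators and compare the argument with earlier ones. Section 4 concludes.

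## 2 Preliminaries and Basic Definitions

We work in $\mathbb{R}^n$ with the Euclidean inner product $\langle\cdot,\cdot\rangle$, norm $\|\cdot\|$ and closed balls $B(x,\delta)$. For $C\subseteq\mathbb{R}^n$, we write $\operatorname{conv}C$ for the convex hull and set $\operatorname{cone}C:=\bigcup_{t\ge0}tC$. Lower semicontinuous is abbreviated as lsc.

The asymptotic cone of a nonempty set $K\subseteq\mathbb{R}^n$ and the asymptotic function of $h:\mathbb{R}^n\to\mathbb{R}$ are given by (see [1])

$$K^\infty:=\{u\in\mathbb{R}^n:\ \exists\,t_k\to+\infty,\ \exists\,u_k\to u \text{ with } t_ku_k\in K\},\tag{1}$$

$$h^\infty(u):=\inf\Big\{\liminf_{k\to+\infty}\frac{h(t_ku_k)}{t_k}:\ t_k\to+\infty,\ u_k\to u\Big\}.\tag{2}$$

Besides these definitions, the main proof needs only two forms of compactness in $\mathbb{R}^n$.

(a) *If a family of closed sets has a bounded member, and every finite subfamily has a common point, then the intersection of the family is nonempty and compact.* The intersection is closed and bounded. If it were empty, the complements would cover the compact member. Then finitely many of them would cover it, contrary to the hypothesis.

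(b) *An unbounded subset of $K$ contains points $t_ku_k$ with $t_k\to+\infty$, $\|u_k\|=1$ and $u_k\to u\in K^\infty\setminus\{0\}$.* It suffices to take nonzero points whose norms $t_k$ tend to $+\infty$, normalize them, and pass to a convergent subsequence.

## 3 Mixed Variational Inequalities

Throughout this section, $K\subseteq\mathbb{R}^n$ is nonempty, closed and convex, $h:\mathbb{R}^n\to\mathbb{R}$ is a function and $T:\mathbb{R}^n\to\mathbb{R}^n$ is an operator. We write $S(T;h;K)$ for the solution set of the problem

$$\text{find }\overline x\in K:\quad\langle T(\overline x),y-\overline x\rangle+h(y)-h(\overline x)\ge0,\quad\forall\,y\in K.\tag{3}$$

**Definition 3.1** ([9, Definition 3.1]) The pair $(T,h)$ has the *mixed variational inequality property* (MVIP) on $K$ if $S(T;h;D)\neq\emptyset$ whenever $D\subseteq K$ is nonempty, compact and convex.

### 3.1 The General Case

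We keep the assumptions of [3], together with their labels:

$(T0)$ $\langle T(x),x\rangle\ge0$ for all $x\in K$.

$(T1)$ $T$ is continuous, and $T(tx)=tT(x)$ for all $t>0$ and $x\in\mathbb{R}^n$.

$(Th)$ The MVIP on $K$ holds for $(T,h)$.

**Theorem 3.1** ([3, Theorem 3.1]) *Let $h$ be lsc, and assume $(T0)$, $(T1)$ and $(Th)$. If some $x_0\in K$ satisfies*

$$h^\infty(u)-\langle T(u),x_0\rangle>0,\quad\forall\,u\in K^\infty\setminus\{0\},\tag{4}$$

*then $S(T;h;K)$ is nonempty and compact.*

*Proof* The solution set is the intersection of the sets

$$F(y):=\{x\in K:\ h(x)+\langle T(x),x-y\rangle\le h(y)\},\qquad y\in K.$$

They are closed, because $K$ is closed, $h$ is lsc and $T$ is continuous. Given $y_1,\dots,y_m\in K$, assumption $(Th)$ provides a solution on $\operatorname{conv}\{y_1,\dots,y_m\}$, and this point lies in every $F(y_i)$. By (a), it remains to show that $F(x_0)$ is bounded.

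If it is not, take $t_ku_k\in F(x_0)$ with $u_k\to u\in K^\infty\setminus\{0\}$ as in (b). By $(T0)$, every $x\in F(x_0)$ satisfies $h(x)\le\langle T(x),x_0\rangle+h(x_0)$. Hence, by (2) and $(T1)$,

$$h^\infty(u)\le\liminf_{k\to+\infty}\frac{h(t_ku_k)}{t_k}\le\lim_{k\to+\infty}\Big(\langle T(u_k),x_0\rangle+\frac{h(x_0)}{t_k}\Big)=\langle T(u),x_0\rangle,$$

which contradicts (4). □

For a matrix $A\in\mathbb{R}^{n\times n}$, a vector $a\in\mathbb{R}^n$ and $T(x)=Ax+a$, we denote the solution set by $S(A;h;K)$. The next result is [3, Corollary 3.1] with $(Th)$ added as a hypothesis. Example 3.1 below shows that it fails otherwise.

**Corollary 3.1** *Let $h$ be lsc and $T(x)=Ax+a$, where $\langle Ax,x\rangle\ge0$ for all $x\in K$. Assume $(Th)$. If some $x_0\in K$ satisfies*

$$h^\infty(u)+\langle a-A^\top x_0,u\rangle>0,\quad\forall\,u\in K^\infty\setminus\{0\},\tag{5}$$

*then $S(A;h;K)$ is nonempty and compact.*

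*Proof* Put $g:=h+\langle a,\cdot\rangle$. The pairs $(T,h)$ and $(x\mapsto Ax,\,g)$ define the same problem on every subset of $K$, and $g^\infty=h^\infty+\langle a,\cdot\rangle$ by (2). So Theorem 3.1 applies to the second pair. □

**Remark 3.1** (i) The proof of Theorem 3.1 needs $(Th)$ only on polytopes containing $x_0$, since $x_0$ can always be included among the points $y_i$.

(ii) The argument in [3] allows $x_0$ to depend on $u$ in (4), although the theorem is not stated in that form. This refinement is also available here. Since $h^\infty$ is lsc (see [1]), the sets $\{u: h^\infty(u)>\langle T(u),y\rangle\}$, $y\in K$, are open. Under the weaker hypothesis, they cover the compact set of unit vectors of $K^\infty$. Choose $y_1,\dots,y_m$ giving a finite subcover. If $F(y_1)\cap\dots\cap F(y_m)$ were unbounded, the estimate in the proof would give a unit vector $u\in K^\infty$ with $h^\infty(u)\le\langle T(u),y_i\rangle$ for all $i$, which is impossible. We adjoin this bounded intersection to the family and apply (a).

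### 3.2 Affine Operators

Let $T(x)=Ax+a$. The second existence theorem of [3] is based on the following assumptions:

$(A0)$ $A$ is symmetric, and $K^\infty=\operatorname{cone}B_0$ for a compact convex set $B_0$ with $0\notin B_0$. For some $\varepsilon>0$, every $v$ in $K^\infty_\varepsilon:=\operatorname{cone}(B_0+B(0,\varepsilon))$ satisfies $\langle Av,v\rangle\ge0$, with equality only if $Av=0$.

$(h0)$ $h$ is lsc and $\liminf_{\|x\|\to+\infty}h(x)/\|x\|^2\ge0$.

The next result is [3, Theorem 3.2], again with $(Th)$ added.

**Theorem 3.2** *Assume $(A0)$, $(h0)$ and $(Th)$. If*

$$h^\infty(u)+\langle a,u\rangle>0,\quad\forall\,u\in(K^\infty\cap\operatorname{Ker}A)\setminus\{0\},\tag{6}$$

*then $S(A;h;K)$ is nonempty and compact.*

*Proof* Fix any $x_0\in K$. The first paragraph of the proof of Theorem 3.1 uses neither copositivity nor homogeneity, so it suffices to show that $F(x_0)$ is bounded. If it is not, take $t_ku_k\in F(x_0)$ and $u$ as in (b). The inequality defining $F(x_0)$, divided by $t_k$, reads

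$$\frac{h(t_ku_k)}{t_k}+t_k\langle Au_k,u_k\rangle\le\langle Au_k,x_0\rangle-\langle a,u_k\rangle+\frac{h(x_0)+\langle a,x_0\rangle}{t_k}.\tag{7}$$

The right-hand side converges to $\langle Au,x_0\rangle-\langle a,u\rangle$. Dividing (7) by $t_k$ and using $(h0)$, we get $\langle Au,u\rangle\le0$. Thus $Au=0$ by $(A0)$.

Since $u$ is a positive multiple of a point of $B_0$, it is interior to $K^\infty_\varepsilon$. Hence $\langle Au_k,u_k\rangle\ge0$ for large $k$. Dropping the corresponding term from (7) and taking the lower limit gives $h^\infty(u)\le-\langle a,u\rangle$, which contradicts (6). □

Assumption $(Th)$ is automatic when $T$ is continuous and $h$ is convex (see [9, Proposition 3.2]). For nonconvex $h$, it cannot be omitted from any of the three results above, even when $T$ is linear.

**Example 3.1** Let $n=1$, $K=[-2,+\infty[$, $A=1$, $a=0$ and $h(x)=-|x|$. Then $K^\infty=[0,+\infty[$ and $h^\infty=h$. Assumptions $(T0)$, $(T1)$, $(A0)$ and $(h0)$ hold. Conditions (4) and (5) hold with $x_0=-2$, and (6) is vacuous.

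A solution $\overline x$ would minimize $y\mapsto\overline xy-|y|$ on $K$. This function is bounded below only if $\overline x\ge1$. In that case, its value at $\overline x$ is $\overline x^2-\overline x\ge0$, whereas its value at $-2$ is $-2\overline x-2<0$. Therefore, $S(A;h;K)=\emptyset$.

**Remark 3.2** The printed proofs of [3, Corollary 3.1 and Theorem 3.2] use $(Th)$, although the statements omit it. Iusem and Lara later published a correcting note [10]. We have not been able to consult it, and we claim no priority for this observation. The statement of [3, Theorem 3.1] includes $(Th)$ and is unaffected.

### 3.3 A Comparison with Earlier Proofs

The proof of [3, Theorem 3.1] selects a solution $x_k$ on each truncation $K\cap B(0,k)$, and then carries out four limiting arguments:

1. an asymptotic estimate shows that $(x_k)$ is bounded;
2. a convergent subsequence is extracted, and its limit is shown to solve (3);
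3. the asymptotic estimate is applied again to show that the solution set is bounded;
4. a limit of solutions is shown to be a solution.

Steps 1 and 3 are both instances of the boundedness of $F(x_0)$, while steps 2 and 4 are both instances of the closedness of the sets $F(y)$. The proof in Sect. 3.1 establishes the first fact once, and the second is immediate because $F(y)$ is a sublevel set. These two facts already give compactness of the solution set, and existence then costs one more sentence. The truncations, the sequence $(x_k)$ and its cluster point disappear, and the only tool that replaces them is the Heine–Borel theorem.

Problem (3) is also the equilibrium problem for the bifunction

$$f(x,y):=\langle T(x),y-x\rangle+h(y)-h(x).$$

One may therefore approach Theorem 3.1 through the results of Fakhar, Hajisharifi and Soltani [4, Theorem 2 and Proposition 5]. Checking their asymptotic hypothesis already requires the estimate in our proof. Their theorem then uses a generalized asymptotic function, a sequence of truncated solutions and a separate argument for the asymptotic cone of the solution set. In return, it covers infinite dimensional problems, which we do not consider.

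The closest works in method are those based on the finite intersection property. Fan's lemma [5] derives that property from the Knaster–Kuratowski–Mazurkiewicz covering condition. Nessah and Tian [7] and Cotrina and Svensson [8] take the property itself as a hypothesis. In the terminology of [8, Definition 3.1], the first paragraph of our proof notes that the MVIP gives the star finite intersection property for $(x,y)\mapsto-f(y,x)$, and [8, Lemma 4.1] is the nonemptiness part of (a). For $h=0$, boundedness of $F(x_0)$ is a standard criterion for a nonempty and compact solution set (see [11, Sect. 2.2]). None of these results is invoked in our proof, and we are not aware of an earlier proof of Theorem 3.1 along these lines.

## 4 Conclusions

Under the hypotheses of Iusem and Lara, any finite number of the inequalities in (3) can be satisfied simultaneously, and the inequality with $y=x_0$ already defines a compact set. Their main theorem follows from these two observations. Their sufficient conditions for affine operators follow in the same way when the MVIP is assumed, and can fail when it is not.
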